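# A Short Proof of Identifiability for Interval-Based Event Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Cornanguer, Cüppers, and Vreeken that their causal model for events with duration is identifiable in the limit. The original argument studies delay distributions, one kind of mechanism at a time. We replace it with a single formula. Until an event has first occurred, the generating function of its number of starts in the next instant is an exponential times a polynomial. The exponent is its Poisson rate, and the roots give its triggers. This identifies the causal graph and all structural equations, for any number of interacting parents and any mixture of mechanisms. We also show that one infinitely long sequence suffices when durations have finite mean.

## 1 Introduction

A causal discovery method can only succeed if different causal models produce different data. Cornanguer, Cüppers, and Vreeken (2026) state such a guarantee for the model behind their NIAGARA algorithm, in which an event can influence another both by starting and by being ongoing.

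Take a ventilated patient. The start of ventilation may trigger a blood test, ongoing ventilation may lead to tests at some rate, and other tests are ordered for no recorded reason. The record shows when each test took place, but not why. An identifiability proof has to separate these sources.

The original proof, the only earlier one we know, proceeds by cases. It treats triggering parents through decompositions of the exponential distribution, and source events through interarrival times. It then extends the result to conditioned and mixed mechanisms in two corollaries.

Our proof rests on one observation: *a trigger fires at most once, whereas a Poisson process can fire any number of times.* In a generating function, each trigger therefore contributes a linear factor, and the Poisson processes contribute an exponential. Such a product determines its factors. Because background noise produces every combination of ongoing events with positive probability, we can read off each mechanism in each state. We need no case distinction, no matching of causes to effects, and no search for a causal order.

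This note contributes the following:

(a) A short, self-contained proof of the identifiability theorem, which also recovers the parameters;

(b) A precise account of when the written list of mechanisms is identifiable;

(c) A proof that a single infinite sequence determines the distribution, a step the original argument takes as given.

## 2 Preliminaries

We begin with the two elementary facts that the proof needs.

### 2.1 Generating Functions

If $N$ is the sum of a Poisson variable with mean $\mu$ and finitely many Bernoulli variables with means $p_c$, all independent, then

$$\mathbb E\,(1+y)^N=e^{\mu y}\prod_c(1+p_c\,y). \tag{1}$$

A function $G(z)=e^{rz}\prod_c(1+g_cz)$ on $z\ge0$, with finitely many $g_c>0$, determines $r$ and the multiset of the $g_c$. Indeed, $r=\lim_{z\to\infty}z^{-1}\log G(z)$, and the polynomial $e^{-rz}G(z)$ has the roots $-1/g_c$.

### 2.2 Clocks

A *clock of type* $(\alpha,\lambda)$, with $0<\alpha\le1$ and $0<\lambda<\infty$, rings once after an $\mathrm{Exp}(\lambda)$ delay with probability $\alpha$. Otherwise its delay is infinite. Its hazard rate at age $u$ is

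$$g(u)=\frac{\alpha\lambda e^{-\lambda u}}{1-\alpha+\alpha e^{-\lambda u}}\in(0,\lambda].$$

This function determines the type, since $\lambda=g-g'/g$ and $\alpha=g(0)/\lambda$. It is also analytic. The hazards of two different types therefore agree at only finitely many ages in any bounded interval.

## 3 Theory

We now recall the model of Cornanguer, Cüppers, and Vreeken (2026) and state their theorem.

### 3.1 Notations

The events are $\Sigma=\{e_1,\dots,e_n\}$, and $E_i$ collects the occurrences $[t_s,t_e)\subset[0,\infty)$ of $e_i$. The *state* $X_t\subseteq\Sigma$ is the set of events ongoing at time $t$. The *history* $H_t$ records all starts and ends up to time $t$. We write $P$ for the joint distribution of $E_1,\dots,E_n$.

### 3.2 Causal Model

**Definition 1 (Causal Model).** *The starts of each event $e_i$ come from finitely many processes. Each process has a Boolean formula $F$ over the state and is of one of two kinds.*

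- *A* Poisson *process has a homogeneous Poisson* stream *of points. A point $s$ starts $e_i$ if $F$ holds in $X_s$.*
- *A* triggered *process has a trigger $e_j$ and a type $(\alpha,\lambda)$. Each start $s$ of $e_j$ at which $F$ holds in $X_s$ sets a clock of that type, and $e_i$ starts when the clock rings.*

*Every event has a background Poisson process, with positive rate and $F$ always true. The parents of $e_i$ are its triggers and the events in its formulas. The resulting graph $\mathcal G$ is acyclic.*

The source leaves durations unspecified and simulates log-normal ones. We let each event draw its durations from an arbitrary, unknown distribution on $(0,\infty)$.

The *noise* of $e_i$ consists of its streams, a sequence of delays for each of its triggered processes, and a sequence of durations. All these draws are independent, and the events are generated from them in topological order. Every start descends from a stream point through a chain of triggers. By acyclicity, each stream point accounts for a bounded number of starts and clocks.

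**Definition 2 (Structural Equation).** *The structural equation of $e_i$ consists of its duration distribution and, for each state $x$,*

- *the total rate $r_i(x)$ of its Poisson processes whose formula holds in $x$;*
- *for each $e_j\in x$, the multiset $T_{ij}(x)$ of the types of the clocks that a start of $e_j$ in state $x$ sets for $e_i$.*

Given the parents' occurrences, the starts of $e_i$ are a Poisson process of intensity $r_i(X_t)$ together with the rings of these clocks. The structural equations thus determine $P$ and the effect of every intervention on events. Neither $r_i(x)$ nor $T_{ij}(x)$ depends on whether $e_i\in x$.

### 3.3 Identifiability

As in the source, identifiability in the limit means that different models induce different distributions.

**Theorem 1 (Identifiability).** *Suppose that*

*(i) every triggered process has a positive mean delay;*

*(ii) the mechanisms do not change over time;*

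*(iii) the model is causally Markov, faithful, and causally sufficient.*

*Then the causal model is identifiable in the limit: two such models with the same distribution $P$ have the same structural equations and the same causal graph.*

In Definition 1, condition (i) appears as $\lambda<\infty$ and condition (ii) as fixed formulas and parameters. The Markov condition and sufficiency appear as independent noise with all events observed. We prove the theorem in Appendix A.1.

**Mechanism Lists** One structural equation can sometimes be written as a list of processes in two ways. For example, the Poisson processes

$$\begin{aligned}
&on(e_1)\text{ at rate }1, && on(e_1)\wedge on(e_2)\text{ at rate }1,\\
\text{and}\quad &on(e_1)\wedge\neg on(e_2)\text{ at rate }1, && on(e_1)\wedge on(e_2)\text{ at rate }2
\end{aligned}$$

give a child the same parents and the same rate in every state. No observation, intervention, or faithfulness condition tells these two lists apart, so any identifiability theorem must count them as one model. Theorem 1 shows that such rewriting is the only ambiguity. Corollary 1 in the appendix identifies the list itself in a class that contains all the mechanism sets enumerated for NIAGARA.

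## 4 Related Work

The model and the theorem are due to Cornanguer, Cüppers, and Vreeken (2026), who build on the triggering model of CASCADE (Cüppers et al. 2024). We use none of their lemmas. Their Lemma 2, by which only source events have exponential interarrival times, in fact fails. If a source of rate $b_1$ triggers a child with background rate $b_2$, the child's starts are a thinned and displaced Poisson process plus an independent one. In steady state they are therefore Poisson with rate $\alpha b_1+b_2$ (Mirasol 1963; Last and Penrose 2018). This is why we work with the joint distribution.

Reading structure from conditional intensities is well established. It underlies local independence graphs (Didelez 2008) and identifiability proofs for Hawkes processes (Yang, Miao, and Li 2023; Davis and Kresin 2026). The intensity is the linear coefficient of our generating function. It gives the sum of the Poisson rate and the clock hazards, whereas the whole function gives each summand.

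Recovering Bernoulli summands from the roots of a generating function is classical (see Pitman 1997). Gao, Cai, and Hara (2026) use generating functions to identify causal graphs over count data.

Finally, Glynn and Mandjes (2027) identify queueing networks from customers who pass through an otherwise empty system, which is close in spirit to our use of rare, simple histories. Appendix A.2 uses a Poisson cluster construction in the manner of Hawkes and Oakes (1974).

## 5 Conclusion

We derived the identifiability of the interval-based causal model from one generating function, whose exponent and roots separate Poisson from triggered mechanisms. The proof relies on histories that may be rare, so it gives no useful sample size. Finite-sample guarantees would need a different argument.

## A Appendix

### A.1 Causal Model Identifiability

We first compute the generating function and then read the model from it.

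**Lemma 1 (Generating Function of the First Starts).** *Fix $e_i$, $t>0$, and $z\ge0$. Let $N_m$ count the starts of $e_i$ in $(t,t+1/m]$. Almost surely on $A=\{e_i\text{ has no start in }[0,t]\}$,*

$$\lim_{m\to\infty}\mathbb E\big[(1+mz)^{N_m}\mid H_t\big]=e^{z\,r_i(X_t)}\prod_c\big(1+z\,g_c(t-s_c)\big), \tag{2}$$

*where $c$ runs over the clocks set for $e_i$ at times $s_c\le t$, and $g_c$ is the hazard of $c$.*

*Proof.* Let $U$ be the noise of all events other than $e_i$. By acyclicity, $U$ determines the occurrences of the parents of $e_i$. It therefore determines the rate $r_i(X_v)$ at all times $v$, and the times at which clocks are set for $e_i$. On $A$ it also determines $H_t$, which is then the history obtained by running the model with $e_i$ suppressed.

Given $U$, the Poisson starts and the clocks of $e_i$ are independent. They stay independent given $A$, which asks each of them separately to be silent up to time $t$. By (1),

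$$\mathbb E\big[(1+mz)^{N_m}\mid U,A\big]=\exp\Big(mz\int_t^{t+1/m}r_i(X_v)\,dv\Big)\prod_c(1+mz\,p_{c,m}), \tag{3}$$

where $p_{c,m}$ is the probability that clock $c$ rings in $(t,t+1/m]$ given that it has not rung by $t$. For large $m$, no parent starts or ends in this window. Moreover, $m\,p_{c,m}\to g_c(t-s_c)$ for $s_c\le t$. Hence (3) converges to the right side of (2).

It remains to average over $U$ given $H_t$. If $\Lambda$ bounds all hazards, then $m\,p_{c,m}\le\Lambda$. So (3) is at most $e^{z\max r_i}(1+\Lambda z)^C$, where $C$ counts the clocks set for $e_i$ by time $t+1$. This bound is integrable, because $C$ is at most a constant times the Poisson number of stream points in $[0,t+1]$. The right side of (2) is a function of $H_t$, so conditional dominated convergence gives (2). □

*Proof of Theorem 1.* Take two models with the same distribution $P$. Durations are observed, so their distributions agree. Choose $t>0$ such that each event's duration exceeds $t$ with positive probability.

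**Every state occurs.** Fix $e_i$, a state $x\subseteq\Sigma\setminus\{e_i\}$, and an ordering of $x$. Let $B$ be the set of histories $H_t$ in which each member of $x$ starts once, in that order, and nothing else starts or ends. Such a history arises whenever

- the only stream points in $[0,t]$ are one background point for each member of $x$, in that order; and
- the first duration of each event and the first delay of each triggered process exceed $t$.

By independence of the noise, $P(B)>0$.

**The structural equations agree.** The left side of (2) depends only on $P$. For almost every history in $B$, the right sides for the two models thus agree at all rational $z\ge0$, and hence at all $z\ge0$. By Section 2.1, the models have the same $r_i(x)$ and the same multiset of hazards $g_c(t-s_c)$.

We deduce that they have the same $T_{ij}(x)$, by induction on $|x|$. Order $x$ so that $e_j$ starts last, at time $s$. The earlier starts occur in smaller states, so they set the same clocks in both models. Removing the hazards of those clocks leaves, in each model, the hazards of the types in $T_{ij}(x)$ at age $t-s$. By Section 2.2, there are only finitely many ages in $[0,t]$ at which two different types from the two models have equal hazards. Almost surely $t-s$ is not among them, since a start falls at any fixed time with probability zero. The multisets of types therefore agree.

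**The graphs agree.** Call $e_j$ *relevant* to $e_i$ if some $T_{ij}(x)$ is nonempty, or if adding $e_j$ to some state changes $r_i$ or some $T_{ik}$ with $k\ne j$. A relevant event is a parent. If a parent $e_j$ were not relevant, $E_i$ would be independent of $E_j$ given the other parents, contrary to faithfulness. In both models the parents are thus exactly the relevant events, which the structural equations determine. □

**Corollary 1 (Identifiability of Mechanism Lists).** *Consider the models of Theorem 1 in which, for each child,*

*(a) triggered processes with the same trigger have different types; and*

*(b) the formulas of the non-background Poisson processes are nonempty, satisfiable conjunctions of literals over pairwise disjoint sets of events.*

*Within this class, $P$ determines every process, with its parameters and the states in which it acts.*

*Proof.* By (a), the process with trigger $e_j$ and type $(\alpha,\lambda)$ acts in a state $x\ni e_j$ exactly when $(\alpha,\lambda)\in T_{ij}(x)$.

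By (b), a consistent set of literals that contains none of the conjunctions extends to a state in which all of them are false. So the background rate is $\min r_i$, and the conjunctions are the minimal consistent sets of literals that force $r_i>\min r_i$. The rate of each is $r_i(x)-\min r_i$ at a state $x$ where it alone holds. □

Conditions (a) and (b) hold for every row of Table 1 in Cornanguer, Cüppers, and Vreeken (2026).

### A.2 Identifiability from a Single Sequence

Theorem 1 starts from the distribution $P$. Here we show in addition that one sequence reveals $P$. We use Birkhoff's ergodic theorem in the following form: for a bounded measurable function of a two-sided i.i.d. sequence, the averages over shifts converge almost surely to the mean.

**Theorem 2 (Recovery from One Sequence).** *If the durations have finite mean, then one infinite sequence almost surely determines $P$, and hence, under the conditions of Theorem 1, the causal model.*

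*Proof.* Call an integer time $m$ *$u$-quiet* if nothing is ongoing in $[m-u,m]$. For a measurable set $B$ of histories of a fixed length, let $f_u(B)$ be the limiting fraction of $u$-quiet times that are followed by a history in $B$. We show that $f_u(B)\to P(B)$ almost surely as $u\to\infty$ through the integers. This suffices, as countably many sets $B$ determine $P$.

**Frequencies converge.** Extend the streams to all of $\mathbb R$, and let $\rho$ be their total rate. Mark each point $s$ in advance with the delays and durations of all occurrences it would produce if every formula were true. There are boundedly many of these, so they lie in an interval $[s,s+L)$ with $\mathbb E L<\infty$.

Let $D_u$ be the event that some point $s\le-u$ has $s+L>0$. The number of such points is Poisson with mean $\rho\,\mathbb E(L-u)^+$. Hence $\Pr(D_u)\to0$, and any given time is covered by no interval $[s,s+L)$ with probability $p=e^{-\rho\mathbb EL}>0$.

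The marked points in successive unit intervals are i.i.d., so by the ergodic theorem there are arbitrarily early and arbitrarily late uncovered integer times. Running the model afresh from each of them defines a stationary sequence on $\mathbb R$. It agrees with the observed sequence from the first positive uncovered integer time onward. By the ergodic theorem again, $f_u(B)=\Pr(B\mid Q_u)$ for this stationary sequence, where $Q_u$ says that time $0$ is $u$-quiet.

**Long quiet periods reset the system.** Consider the event that the streams whose formula holds in the empty state have no point in $(-u,0]$, and let $q>0$ be its probability. This event is necessary for $Q_u$, and it is sufficient if $-u$ is uncovered. It is also independent of the marked points up to $-u$. Therefore

$$\Pr(Q_u\cap D_u)\le q\Pr(D_u)\qquad\text{and}\qquad\Pr(Q_u)\ge qp>0.$$

On $Q_u\setminus D_u$, nothing is ongoing at time $0$ and no clock is still due to ring. This event depends only on the marked points up to $0$, so given it, the sequence after $0$ has distribution $P$. We conclude that

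$$|f_u(B)-P(B)|\le\Pr(D_u\mid Q_u)\le\Pr(D_u)/p\longrightarrow0.\qquad\square$$

The same computation recovers $P$ from the stationary sequence. With finite mean durations, Theorem 1 therefore also holds when observation begins in steady state.
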